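\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\ybar}{\overline{y}}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\spn}{span}

\title{Polylogarithmic Approximation of Min-Max Regret\\ in Quasi-Polynomial Time:\\
from Stable Matchings to All Totally Unimodular Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mai and Vazirani find a maximum weight stable matching by means of two totally unimodular
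linear programs, one for ideal cuts and one for flows, and they handle a second weight function
lexicographically. We ask for one solution that is nearly optimal for $k$ weight functions at
once, in the sense of minimizing the largest regret. For \emph{every} totally unimodular
system with at most $m$ rows and columns, we approximate this problem within a factor
$(\log m)^{O(1)}\log 2k$ in expected quasi-polynomial time. The general guarantee known
before is $k$.
\begin{itemize}
\item The theorem covers the min-max and min-max regret versions of weighted stable matching,
ideal cut, directed $s$-$t$ cut, assignment and integer minimum cost flow.
\item Its central step rounds a fractional cut by taking a union of intersections of
recursively rounded cuts, with almost no loss in expected cost.
\item For each fixed $k\ge2$, the factor $k$ is optimal for stable matching in polynomial time,
assuming the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$.
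\end{itemize}
\end{abstract}

\section{Introduction}

The stable matchings of Gale and Shapley \cite{GS62} form a distributive lattice, and choosing
well among them is an optimization problem over this lattice. Irving, Leather and Gusfield
\cite{ILG87} saw that it leads to a cut problem. Mai and Vazirani \cite{MV18} expressed the
maximum weight stable matching as a maximum weight ideal cut in a DAG, solved the dual flow
problem, and showed that the optimal matchings form a sublattice.

A market usually has more than one criterion. Different groups may value the same pairs
differently, or the weights may only be known to be one of several scenarios. The
bi-objective problem of \cite{MV18} ranks the criteria and uses the second only to break ties in
the first. When the criteria have equal standing, their optimal sublattices may be disjoint,
and one wants a matching that falls little short of each optimum.

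This is the min-max regret problem of robust optimization \cite{KY97}. Optimizing the sum of the
$k$ weight functions approximates it within a factor $k$ \cite{ABV06}. Kasperski and
Zieli\'nski \cite{KZ09} asked whether this factor is best possible for shortest paths,
assignments and cuts. Li, Xu and Zhang \cite{LXZ24} obtained a polylogarithmic factor for
min-max paths in quasi-polynomial time.

We prove that total unimodularity alone suffices for such a guarantee. The two linear programs
of \cite{MV18} point the way. By Seymour's theorem \cite{Sey80}, every totally unimodular system
is assembled from cut problems, flow problems and copies of one exceptional piece. We round each
kind of piece so accurately that the roundings can be nested inside one another.

\subsection{Problem definitions}

Let $A$ be a totally unimodular (TU) matrix with at most $m$ rows and columns, $m\ge2$. Let $b$ be
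an integer vector, and assume that $\mathcal X=\{x \text{ integer}: Ax\le b\}$ is nonempty. We are
given rational weight vectors $w_1,\dots,w_k$ of arbitrary signs, each bounded above on
$\mathcal X$. The \emph{regret} of $x\in\mathcal X$ under $w_j$ is
\[ \reg_j(x)=\max_{x'\in\mathcal X} w_j\cdot x' - w_j\cdot x. \]
The \emph{min-max regret problem} is to minimize $\max_j\reg_j(x)$. The \emph{min-max problem} is to
minimize the largest of $k$ linear costs that are nonnegative on $\mathcal X$.

In the \emph{min-max regret stable matching problem}, $\mathcal X$ is replaced by the set of stable
matchings of $n$ boys and $n$ girls with strict, complete preferences, and each $w_j$ assigns a
rational weight to every boy-girl pair.

\subsection{Overview of results and technical ideas}

Our main result (Theorem~\ref{thm:main}) takes a tolerance $R_j>0$ for each objective. If some point of
$\mathcal X$ meets all the tolerances, it finds one that exceeds each by a factor of at most
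$O(\log^{43}m\cdot\log 2k)$. The expected running time is $m^{O(\log^2m)}$ times a polynomial in the
input length. We have not tried to reduce the exponent $43$, and we do not obtain polynomial time.

Duality first turns the tolerances into budgets on nonnegative costs. We then build
\emph{rounding schemes}: linear programs together with samplers whose exponential moments are
controlled by the fractional cost. Schemes will be nested to logarithmic depth, so we cannot afford
to lose a constant factor in any one of them.

The hardest scheme is the one for cuts (Proposition~\ref{prop:cut}). A path can be split at a
midpoint, but a cut has nothing comparable. Instead, we write the vertex potential of a fractional cut
as a minimum of maxima of potentials, each conditioned on separating one pair of vertices. We
round these independently and return the corresponding union of intersections. After small random
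shifts, an arc is typically affected by only one of the pairs. This keeps the expected cost
almost unchanged, and independence gives concentration.

Next we nest the schemes for cuts and paths along Seymour's decomposition. This yields schemes for
circuits of an arbitrary TU matrix (Proposition~\ref{prop:parts}). A general solution is not a
circuit, so Section~\ref{sec:alg} reaches it by augmentation. It samples many augmenting
vectors, scales their sum down until it is feasible, and uses total unimodularity to make the progress
integral.

Finally we return to stable matching. The main theorem applies through the reduction of \cite{MV18}
(Theorem~\ref{thm:sm}). Under the Small-Set Expansion Hypothesis, no polynomial time guarantee that
depends on $k$ alone can beat $k$ (Theorem~\ref{thm:hard}).

\subsection{Related results}

Fleiner, Frank and Kir\'aly \cite{FFK24} optimize any number of cost functions over stable matchings
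lexicographically. For the min-max and min-max regret versions of paths, assignments and cuts, \cite{KZ09}
rules out a factor $\log^{1-\delta}k$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.
Logarithmic factors are known for min-max matroid bases \cite{CVZ10} and for connectivity
augmentation \cite{TV26}. For undirected $s$-$t$ cuts with one objective per vertex, Charikar, Gupta and
Schwartz \cite{CGS17} give $O(\sqrt n)$. For TU systems in general we know of no published factor better
than $k$.

The closest work is the $O(\log n\log k)$-approximation for paths in \cite{LXZ24}. Our
Lemma~\ref{lem:ops} and the path case of Lemma~\ref{lem:bag} restate its idea of imposing the budgets
at every node of a recursion over midpoints. Our cut relaxation conditions in the manner of Sherali and Adams
\cite{SA90}. Isolating a winner by exponential shifts comes from graph partitioning
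\cite{MPX13,BNS13}, and encoding integer potentials by a cut comes from \cite{HN94}. Tree forms of
Seymour's theorem appear in \cite{DK14}, and balanced recursion on them in \cite{AF22}. The proximity
argument in Lemma~\ref{lem:budget} is that of \cite{CGST86}.

\section{Preliminaries}

\subsection{Unimodular sets and circuits}

A finite set of nonzero vectors is \emph{unimodular} if, up to a linear isomorphism of its span, it is the
set of columns of a TU matrix. By a \emph{circuit} we mean a nonempty list of vectors that sums to zero and
has no linearly dependent proper sublist. We use the following standard facts about a unimodular set
\cite{Sch86,Oxl11}.
\begin{enumerate}
\item[(U1)] Its coordinates in any basis chosen from it form a TU matrix. Linear programs with this
matrix, integer right-hand sides and integer bounds have integer optima when they have optima at all.
\item[(U2)] Every minimal linear dependence can be scaled to have coefficients $\pm1$. Every list of
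its vectors that sums to zero can be partitioned into circuits.
\item[(U3)] Its matroid is regular, and hence binary. Every regular matroid has a unimodular
representation, unique up to a linear isomorphism and the signs of the vectors.
\end{enumerate}

\subsection{From regrets to budgets}

In the \emph{budgeted problem} we are given a TU matrix $A$ with nonzero columns $a_1,\dots,a_m$, an
integer vector $b$, and costs $c_1,\dots,c_k\ge0$. A \emph{witness} is an integer vector
$x^*\in[0,2m]^m$ with $Ax^*=b$ and $c_j\cdot x^*\le1$ for all $j$. To solve the problem \emph{with factor
$\alpha$} is to find an integer $x\ge0$ with $Ax=b$ and $c_j\cdot x\le\alpha$ for all $j$, or to report
correctly that there is no witness.

\begin{lemma}\label{lem:budget}
Suppose the budgeted problem with $3m$ columns can be solved with factor $\alpha$. Then, given tolerances
$R_j>0$, one can find $x\in\mathcal X$ with $\reg_j(x)\le(2\alpha+1)R_j$ for all $j$, or report correctly that
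no point of $\mathcal X$ meets all the tolerances.
\end{lemma}

\begin{proof}
Let $y_j\ge0$ be an optimal dual solution of $\max\{w_j\cdot x:Ax\le b\}$. The polyhedron is integral, so
$\reg_j(x)=y_j\cdot(b-Ax)$. Pass to nonnegative variables and the TU matrix $[A,-A,I]$, put the costs
$c_j=y_j/R_j$ on the slack variables, and delete zero columns. Call the new matrix $A$ and its number of
columns $m$.

Suppose that an integer $x'\ge0$ has $Ax'=b$ and all costs at most $1$. Compute a real vector $\bar x$ with the
same properties. We have $x'-\bar x=\sum_{i\le m}\mu_ig_i$, where $\mu_i\ge0$ and the $g_i$ are
$\{0,\pm1\}$-vectors in $\ker A$ that agree in sign with $x'-\bar x$. The integer solution
$x''=x'-\sum_i\lfloor\mu_i\rfloor g_i$ lies coordinatewise between $\bar x$ and $x'$. Hence its costs are at most
$2$. Also $\|x''-\bar x\|_\infty\le m$.

Let $l=\max(0,\lceil\bar x\rceil-m)\le\bar x$. Then $x''-l$ is a witness for the right-hand side $b-Al$ and the costs
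$c_j/2$. Solve that instance and add $l$ to the result.
\end{proof}

\subsection{Rounding schemes}

The following parameters are fixed throughout; the last five matter mainly in Section~\ref{sec:cut}.
\begin{gather*}
N=4m^4,\qquad P=20mN,\qquad d=\lfloor\log_2m\rfloor+1,\qquad h=\lfloor\log_2P\rfloor+1,\qquad
\eps=\frac1{100(d+1)(h+1)},\\
\Lambda=\frac{\eps^2}8,\qquad \Gamma=\frac{4P^2}\eps,\qquad \nu=\frac{2\lceil\ln\Gamma\rceil}\Lambda,\qquad
\omega=\frac{\eps^2}{4\nu},\qquad \lambda=\frac{\eps\omega^2}8 .
\end{gather*}
Thus $\omega\le\eps^2/16$ and $1/\lambda=O(\log^{20}m)$.

Fix a finite set of \emph{items}, each carrying a vector. A \emph{load} assigns a nonnegative number to each item.
Its \emph{sum} is the corresponding combination of the vectors. Fix also a finite family of \emph{budgets},
which are linear functions on loads with nonnegative coefficients. A load $z$ is \emph{affordable} if $c(z)\le1$
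for every budget $c$.

A \emph{scheme} for a target vector $\beta$, with \emph{inflation} $\gamma$, consists of two things.
\begin{itemize}
\item A linear program with explicitly bounded variables. Its projection $Q$ to the space of loads, which
may be empty, contains only affordable loads.
\item A sampler. Given a solution of the program with projection $z$, it returns a random integer load $Z$ with
sum $\beta$ such that
\begin{equation}\label{eq:scheme}
\Ex\exp(\lambda c(Z))\le\exp(\lambda\gamma c(z))\qquad\text{for every budget }c .
\end{equation}
\end{itemize}
We name a scheme by its projection. It \emph{covers} a load $z'$ if $z\le z'$ for some $z\in Q$. Its \emph{size} is the
number of variables and constraints. All our samplers run in expected time polynomial in the
encoding length of the program and its solution. The condition $z\in\mu Q$, with a variable $\mu\ge0$, is expressed linearly
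by multiplying all right-hand sides by $\mu$. For $\mu=0$ it means $z=0$, even if $Q$ is empty.

The zero load forms a scheme with inflation $1$, and so does one unit of any item if it is affordable.

\begin{lemma}\label{lem:ops}
Let $Q_1,\dots,Q_r$ be schemes with inflation $\gamma\le2$.
\begin{enumerate}
\item (Sum.) The affordable loads in $Q_1+\dots+Q_r$ form a scheme for the sum of the targets, with
inflation $\gamma$.
\item (Mixture.) If all the targets equal $\beta$, then $\operatorname{conv}(Q_1\cup\dots\cup Q_r)$ is a scheme for
$\beta$ with inflation $\gamma e^{2\lambda}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a sum, run the samplers independently and add the results. For a mixture, write $z=\sum\mu_iz_i$ with
$z_i\in Q_i$ and $\sum\mu_i=1$, and run the $i$th sampler with probability $\mu_i$. Since $e^a-1\le ae^a$ and
$c(z_i)\le1$,
\[ \sum_i\mu_i\exp(\lambda\gamma c(z_i))\le1+\lambda\gamma e^{2\lambda}c(z)\le\exp(\lambda\gamma e^{2\lambda}c(z)).\qedhere\]
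\end{proof}

\section{Cuts: LP and Rounding}\label{sec:cut}

Let $G=(V,E)$ be a digraph with at most $P$ vertices and at most $P$ arcs, a source $s$ and a sink $t$. A \emph{cut} is
a set $S\subset V$ with $s\in S$ and $t\notin S$, and $\delta(S)$ is the set of arcs leaving $S$. Each arc $e$
has a scheme $Q_e$ with inflation $\gamma$. We assume that the targets of the arcs in $\delta(S)$ add up to the
same vector $\beta$ for every cut $S$. Our aim is a scheme for $\beta$.

An arc with $Q_e=\emptyset$ must not be cut. Adding the reverse of each edge of a DAG as such an arc leaves exactly
the ideal cuts of \cite{MV18}.

\subsection{A linear program that conditions on pairs}

A \emph{fractional cut of order $0$} is a tuple $\phi=(\mu,y,\ell,z)$. It consists of a \emph{mass} $\mu\ge0$, a potential
$y:V\to[0,\mu]$, lengths $\ell_e\in[0,\mu]$ and loads $z_e$, subject to
\[ \ell_{uv}\ge y(v)-y(u),\qquad z_e\in\ell_eQ_e,\qquad \sum_ec(z_e)\le\mu\quad\text{for every budget }c . \]
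A \emph{fractional cut of order $i+1$} is such a tuple together with a \emph{child} for every ordered pair
$(p,q)\in V^2$. The child is a fractional cut $(\mu',y',\ell',z')$ of order $i$ with
\[ y'(p)=0,\qquad y'(q)=\mu',\qquad y(q)-y(p)\le\mu'\le\mu,\qquad \ell'_e\le\ell_e,\qquad z'_e\le z_e . \]
All these conditions are linear and homogeneous, so a fractional cut may be scaled by any nonnegative number.

Our program asks for a fractional cut of order $h$ with $\mu=1$, $y(s)=0$ and $y(t)=1$. Its projection is
$\sum_ez_e$.

\begin{lemma}\label{lem:relax}
The projection contains every affordable load of the form $\sum_{e\in\delta(S)}z_e$, where $S$ is a cut and
$z_e\in Q_e$.
\end{lemma}

\begin{proof}
Let $y$ be the indicator of $V\setminus S$, let $\ell$ be the indicator of $\delta(S)$, and put $z_e=0$ off $\delta(S)$.
Recursively, let the child for $(p,q)$ be a copy of this tuple if $p\in S$ and $q\notin S$, and zero otherwise.
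\end{proof}

\subsection{Rounding by unions and intersections}

Say that an arc $uv$ \emph{meets} $(\phi,\theta)$, for $\theta\in\Rb$, if $y(u)<\theta+\omega$ and $y(v)>\theta$. The set of
$\theta$ for which an arc $e$ meets $(\phi,\theta)$ has measure at most $\omega+\ell_e$. Call $e$ \emph{long} in $\phi$ if
$\ell_e\ge\omega^2/\eps$, and \emph{short} otherwise.

The procedure $\textsc{Round}(\phi,\theta,H)$ takes a fractional cut of mass at most $1$, a real number $\theta$, and a set
$H$ of arcs that meet $(\phi,\theta)$. It returns a set of vertices, and along the way it \emph{buys} some arcs.

\begin{enumerate}
\item If $H=\emptyset$, return $\{v:y(v)\le\theta\}$.

\item Let $\ybar(v)=\min(1,\max(0,(y(v)-\theta)/\omega))$. Let $\phi^{pq}$ be the child for $(p,q)$, scaled to have mass
$(\ybar(q)-\ybar(p))^+$.

\item Draw independent exponential variables $\eta_p$ and $\xi_{pq}$ with mean $1$, for $p,q\in V$. Independently draw $\tau$
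uniformly from $[\Lambda,1-\omega-\Lambda]$. Define
\begin{gather*}
\sigma_{pq}=\frac{\ln\eta_p-\ln\xi_{pq}}\nu,\qquad \theta_{pq}=\tau-\ybar(p)-\sigma_{pq},\\
f_{pq}(v)=\ybar(p)+y^{pq}(v)+\sigma_{pq},\qquad f_p=\max_qf_{pq},\qquad f=\min_pf_p .
\end{gather*}

\item Call $(p,q)$ a \emph{contender} at $u$ if $f_p(u)-f_{pq}(u)$ and $f_p(u)-f(u)$ are both at most $2\omega/\eps$. Let $H_{pq}$
consist of the arcs $uv\in H$ that are short in $\phi$, meet $(\phi^{pq},\theta_{pq})$, and have $(p,q)$ as a contender at $u$.

\item \emph{Accept} the draw if all $\eta_p$ and $\xi_{pq}$ lie in $[1/\Gamma,\Gamma]$ and $\sum_{p,q}|H_{pq}|\le|H|/2$.
Otherwise go back to Step 3.

\item Buy each long arc $e=uv\in H$ with $f(u)<\tau+\omega$ and $f(v)>\tau$. The purchase records the point
$z_e/\ell_e\in Q_e$.

\item Compute $S_{pq}=\textsc{Round}(\phi^{pq},\theta_{pq},H_{pq})$ with independent randomness. Return
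$S=\bigcup_p\bigcap_qS_{pq}$.
\end{enumerate}

The scaling factor in Step 2 is at most $1/\omega$, so
\begin{equation}\label{eq:child}
\ell^{pq}_e\le\ell_e/\omega\qquad\text{and}\qquad z^{pq}_e\le z_e/\omega .
\end{equation}
Consequently each of $f_{pq}$, $f_p$ and $f$ increases by at most $\ell_e/\omega$ along an arc $e$. The reason for Step 7 is
the identity
\begin{equation}\label{eq:minmax}
\min_p\max_q\big(\ybar(p)+y^{pq}(v)\big)=\ybar(v).
\end{equation}
Indeed, $p=v$ gives the value $\ybar(v)$ for every $q$, and for every $p$ the choice $q=v$ gives at least $\ybar(v)$.
When all $\eta_p,\xi_{pq}$ lie in $[1/\Gamma,\Gamma]$ we have $|\sigma_{pq}|\le\Lambda$, and so $|f-\ybar|\le\Lambda$.

By Step 5, $H$ is empty after $h$ levels of recursion. Hence a fractional cut of order $h$ has all the children that the
procedure needs.

\begin{lemma}\label{lem:correct}
The returned set satisfies $\{y\le\theta\}\subseteq S\subseteq\{y<\theta+\omega\}$. Every arc of $H\cap\delta(S)$ is bought
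in the call or in one of its descendants.
\end{lemma}

\begin{proof}
Both claims are clear if $H=\emptyset$. Otherwise, induction gives
$\{f_{pq}\le\tau\}\subseteq S_{pq}\subseteq\{f_{pq}<\tau+\omega\}$, and therefore
$\{f\le\tau\}\subseteq S\subseteq\{f<\tau+\omega\}$. If $y(v)\le\theta$ then $f(v)\le\Lambda\le\tau$. If
$y(v)\ge\theta+\omega$ then $f(v)\ge1-\Lambda\ge\tau+\omega$. This proves the first claim.

Let $e=uv\in H\cap\delta(S)$. Then $f(u)<\tau+\omega$ and $f(v)>\tau$, so $e$ is bought if it is long. Suppose it is short.
Choose $p$ with $u\in\bigcap_qS_{pq}$, and then $q$ with $v\notin S_{pq}$. Then $e\in\delta(S_{pq})$, so $e$ meets
$(\phi^{pq},\theta_{pq})$. We have $f_p(u)<\tau+\omega$. Since $f_{pq}(v)$ and $f(v)$ exceed $\tau$, both $f_{pq}(u)$ and $f(u)$
exceed $\tau-\omega/\eps$. Hence $(p,q)$ is a contender at $u$. So $e\in H_{pq}$, and induction applies.
\end{proof}

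\subsection{There are few contenders}

Let $M_u$ be the number of contenders at $u$ in one draw, not conditioned on acceptance.

\begin{lemma}\label{lem:contenders}
$\Ex[M_ue^{\eps M_u}]\le e^{8\eps}$. A draw is accepted with probability at least $1-2\eps$.
\end{lemma}

\begin{proof}
Put $r_{pq}=\exp(\nu(\ybar(p)+y^{pq}(u)))$ and $r_p=\sum_qr_{pq}$. The variable $T_{pq}=\xi_{pq}/r_{pq}$ is exponential with
rate $r_{pq}$. Let $T_p=\min_qT_{pq}$ and $W_p=T_p/\eta_p$. Then $e^{-\nu f_{pq}(u)}=T_{pq}/\eta_p$ and $e^{-\nu f_p(u)}=W_p$.
Since $e^{2\nu\omega/\eps}\le1+\eps$, we have $1\le M_u\le\sum_{p\in I}n_p$, where
\[ n_p=|\{q:T_{pq}\le(1+\eps)T_p\}|,\qquad I=\{p:(1+\eps)W_p\ge\max_{p'}W_{p'}\}. \]

\textbf{Claim.} $\Ex[3^{n_p}\mid W_p]\le\zeta$, where $\zeta=3(1-2\eps)^{-2}$.

Condition on $\eta_p$, on $T_p$ and on the index attaining it. By memorylessness, each other $q$ is counted independently, with
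probability at most $\eps T_pr_{pq}$. So the conditional expectation of $3^{n_p}$ is at most
$3\exp(2\eps r_pT_p)\le3\exp(2\eps(r_pT_p+\eta_p))$. Now $r_pT_p$ and $\eta_p$ are independent exponentials with mean $1$. Their
sum is independent of their ratio, and hence of $W_p$. The claim follows.

\textbf{Claim.} $\Pr[|I|>j]\le\eps^j$ for $j\ge1$.

We have $\Pr[W_p>x]=1/(1+r_px)$, so $\Pr[W_p\le(1+\eps)x\mid W_p>x]\le\eps$. Condition on the value $x$ of the $(j+1)$st largest
of the $W_p$, and on which $j$ indices lie above it. Those $j$ variables are then independent, each conditioned to exceed $x$. If
$|I|>j$, all of them are at most $(1+\eps)x$. The claim follows.

The pairs $(n_p,W_p)$ are independent for different $p$. Using $\eps\le1/100$, we get
\[ \Ex\,3^{M_u-1}\le\tfrac13\Ex\,\zeta^{|I|}\le\frac\zeta3\Big(1+\frac{(\zeta-1)\eps}{1-\zeta\eps}\Big)\le1+7\eps . \]
The first assertion follows, because $Me^{\eps M}\le e^\eps3^{M-1}$ for integers $M\ge1$.

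There are at most $2P^2$ exponentials, and each falls outside $[1/\Gamma,\Gamma]$ with probability at most $2/\Gamma$. The total is at
most $\eps$. Given the exponentials, a short arc meets $(\phi^{pq},\theta_{pq})$ with probability at most
$(2\omega/\eps)/(1-\eps)$, as $\tau$ has density at most $1/(1-\eps)$. Hence $\Ex\sum|H_{pq}|\le4\omega|H|/\eps$. By Markov's inequality,
the second test of Step 5 fails with probability at most $8\omega/\eps\le\eps$.
\end{proof}

\subsection{The cost of the purchases}

Fix a budget $c$. The cost of a purchase is $c(z_e/\ell_e)$. We estimate the future cost of an arc $e=uv$ by a number
$\psi_e(\phi,\theta)$. It is zero if $e$ does not meet $(\phi,\theta)$, and otherwise
\[
\psi_e(\phi,\theta)=\begin{cases}
c(z_e)/\omega&\text{if $e$ is short,}\\[3pt]
\dfrac{c(z_e)}{\ell_e}\Big(\omega+\min\big\{\ell_e/\omega,\ (\ybar(v)-\ybar(u))^++2\Lambda\big\}\Big)&\text{if $e$ is long.}
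\end{cases}
\]
Write $\Psi(\phi,\theta,H)=\sum_{e\in H}\psi_e(\phi,\theta)$.

\begin{lemma}\label{lem:psi}
We have $\psi_e\le(1+\eps)c(z_e)/\omega$ and $\int_\Rb\psi_e(\phi,\theta)\,d\theta\le(1+\eps)^2c(z_e)$. In particular,
$\Psi\le2/\omega$ when $\phi$ has mass at most $1$.
\end{lemma}

\begin{proof}
The first bound holds because $\omega\le\eps\ell_e/\omega$ for a long arc. If $\ell_e\le\eps\omega$, it implies the second, because
$\psi_e$ is supported on a set of measure at most $(1+\eps)\omega$. If $\ell_e>\eps\omega$, then $e$ is long. In that case
$\int(\ybar(v)-\ybar(u))^+d\theta=(y(v)-y(u))^+\le\ell_e$, so
\[ \int\psi_e\,d\theta\le\frac{c(z_e)}{\ell_e}\big(\ell_e+(\omega+2\Lambda)(\omega+\ell_e)\big)\le(1+\eps)c(z_e). \]
Here we used $\omega+2\Lambda\le\eps^2/2$ and $\omega+\ell_e\le2\ell_e/\eps$.
\end{proof}

\begin{lemma}\label{lem:step}
Consider a call $\textsc{Round}(\phi,\theta,H)$ with $H\ne\emptyset$, and let $\Psi=\Psi(\phi,\theta,H)$. Let $\Psi'$ be the cost of
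its Step 6 plus $\sum_{p,q}\Psi(\phi^{pq},\theta_{pq},H_{pq})$. Then for $0\le a\le2\lambda$,
\[ \Ex\exp(a\Psi')\le\exp(ae^{14\eps}\Psi). \]
\end{lemma}

\begin{proof}
Let $\psi'_e$ be the contribution of $e=uv$ to $\Psi'$. An arc with $\psi_e=0$ has $c(z_e)=0$ and contributes nothing, so we
ignore it. Fix exponentials in $[1/\Gamma,\Gamma]$, and let $\Ex_\tau$ denote expectation over a uniform $\tau$. We claim that
\begin{equation}\label{eq:two}
\psi'_e\le\frac{2M_u}\omega\,\psi_e\qquad\text{and}\qquad \Ex_\tau\psi'_e\le\frac{(1+\eps)^2}{1-\eps}M_u\psi_e .
\end{equation}
Consider two cases.
\begin{itemize}
\item The arc is short. It is passed to at most $M_u$ children, and the set of contenders does not depend on $\tau$. Each
$\theta_{pq}$ has density at most $1/(1-\eps)$. By \eqref{eq:child}, $c(z^{pq}_e)\le\psi_e$. Now apply Lemma~\ref{lem:psi} to each
contender.
\item The arc is long. Then $\psi'_e\le c(z_e)/\ell_e\le\psi_e/\omega$. It is bought for $\tau$ in a set of measure at most
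$\omega+(f(v)-f(u))^+$. The difference $f(v)-f(u)$ is at most $\ell_e/\omega$, and at most $\ybar(v)-\ybar(u)+2\Lambda$. So
$\Ex_\tau\psi'_e\le\psi_e/(1-\eps)$.
\end{itemize}
By \eqref{eq:two} and Lemma~\ref{lem:psi}, $a\Psi\psi'_e/\psi_e\le2\lambda\cdot4M_u/\omega^2=\eps M_u$. Convexity gives
\[ \exp(a\Psi')-1\le\sum_{e\in H}\frac{\psi_e}\Psi\Big(\exp\big(a\Psi\psi'_e/\psi_e\big)-1\Big)\le a\sum_{e=uv\in H}\psi'_ee^{\eps M_u}. \]
The right side is nonnegative, and acceptance has probability at least $1-2\eps$. By \eqref{eq:two} and
Lemma~\ref{lem:contenders}, its expectation conditioned on acceptance is at most
\[ a\Psi\,\frac{(1+\eps)^2e^{8\eps}}{(1-\eps)(1-2\eps)}\le ae^{14\eps}\Psi.\qedhere\]
\end{proof}

Lemmas~\ref{lem:relax}--\ref{lem:step} give:

\begin{proposition}\label{prop:cut}
Let $\gamma'=\gamma e^{14\eps(h+1)}$, and suppose $\gamma'\le2$. There is a scheme for $\beta$ with inflation $\gamma'$ that covers every
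affordable load $\sum_{e\in\delta(S)}z_e$, where $S$ is a cut and $z_e\in Q_e$. Its size is at most $m^{O(\log m)}$ times the sum of the
number of budgets and the largest size of a $Q_e$.
\end{proposition}

\begin{proof}
The program has $P^{O(h)}$ tuples, and Lemma~\ref{lem:relax} gives the covering property. Let $\phi$ be a solution with projection
$z$. Draw $\theta$ uniformly from $[0,1-\omega]$, let $H$ be the set of all arcs that meet $(\phi,\theta)$, and run \textsc{Round}.

By Lemma~\ref{lem:correct}, the result $S$ is a cut and $\delta(S)\subseteq H$, so every arc of $\delta(S)$ has been bought. For each of
these arcs, run the sampler of $Q_e$ on one recorded point. Do this independently and return the total load $Z$. Its sum is $\beta$.

Let $Y$ be the cost of all purchases. By \eqref{eq:scheme}, $\Ex\exp(\lambda c(Z))\le\Ex\exp(\lambda\gamma Y)$. The children of a call are
independent given its draw. So Lemma~\ref{lem:step} and induction on the order give
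\[ \Ex[\exp(\lambda\gamma Y)\mid\theta]\le\exp(a\Psi(\phi,\theta,H)),\qquad a=\lambda\gamma e^{14\eps h}\le2\lambda . \]
By Lemma~\ref{lem:psi}, $a\Psi\le\eps$ and $\Ex\Psi\le(1+\eps)^2c(z)/(1-\omega)$. Therefore
$\Ex\exp(a\Psi)\le1+ae^{4\eps}c(z)\le\exp(\lambda\gamma'c(z))$.
\end{proof}

We have described the sampler with real random numbers. To implement it, draw $\theta$ and $\tau$ from a grid of mesh much smaller than
$\eps\omega^2$ and round the shifts to that grid. The constants above have enough slack to absorb the change.

\section{Totally Unimodular Systems: Schemes for Circuits}

\subsection{A tree of flow and cut problems}

In this section, sets of vectors are closed under negation. A \emph{bag} is a unimodular set of one of three kinds.
\begin{itemize}
\item A \emph{flow bag} is, up to a linear isomorphism, the set of all differences $\mathbf e_v-\mathbf e_u$ of at most $m+1$ unit
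vectors. We identify $\mathbf e_v-\mathbf e_u$ with the arc $uv$. Circuits are then simple directed cycles.
\item A \emph{cut bag} has at most $m$ pairs $\pm g$. One vector $g$ from each pair corresponds to an edge of a directed multigraph. The
integer dependences among these vectors are exactly those whose coefficient on each $g=uv$ is $\pi(v)-\pi(u)$, for an integer potential $\pi$.
\item A \emph{small bag} has rank $5$ and $20$ vectors.
\end{itemize}

We use Seymour's theorem in the following form \cite{Sey80}; see \cite{Oxl11,Sch86}, and \cite{Tru90} for the algorithm. Let $X$ be a
set of nonzero vectors over $GF(2)$ whose matroid is regular, but is not graphic, cographic or $R_{10}$. Then one can find in polynomial time
a partition $X=X_1\cup X_2$ with these properties. The spans of $X_1$ and $X_2$ meet in dimension at most $2$. If $J$ is the set of nonzero
vectors in this intersection, then each $X_i\cup J$ is regular and has fewer elements than $X$.

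We also use the converse \cite{Bry75}. If the spans of two regular binary sets meet in dimension at most $2$, and both sets contain every
nonzero vector of the intersection, then their union is regular.

\begin{lemma}\label{lem:tree}
In polynomial time one can find a unimodular set $\Vc$ that contains the columns of $A$ and has the same span, a tree $T$ with at most
$m$ nodes, bags $B_t$ for its nodes with union $\Vc$, and a set $J_f$ of at most six vectors for each edge $f$, such that the following hold.
\begin{enumerate}
\item[(a)] $J_f$ lies in the bags at both ends of $f$. The spans of the bags on the two sides of $f$ meet in $\spn J_f$.
\item[(b)] Place each vector of a circuit of $\Vc$ at a node whose bag contains it. Then the vectors placed on one side of $f$ sum to
an element of $J_f\cup\{0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first work over $GF(2)$, with the set $X$ of columns of $A$ modulo $2$. We construct the tree recursively so that (a) holds, the union of
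the bags is regular and lies in $\spn X$, and every element or triangle of $X$ lies in a single bag.

If $X$ is graphic, represent it by a connected graph, and take the complete graph on the same vertices as the only bag. If it is cographic or
$R_{10}$, take $X$ itself. Otherwise, build trees for $X_1\cup J$ and $X_2\cup J$. Each has a bag containing $J$. Join these two bags by an edge $f$
with $J_f=J$.

Property (a) persists for the old edges, since the span of the second tree meets that of the first only in $\spn J$, which lies in the span of
each joined bag. A triangle of $X$ has two elements in some $X_i$, and then its third element is in $X_i\cup J$. The two parts are smaller
than $X$ and have at most $|X|+6$ elements in total. Regular matroids with at most eight elements are graphic. So induction bounds the number
of bags by $\max(1,|X|-6)$.

By (U3) we can represent the union of the bags by a real unimodular set that agrees, up to signs, with the columns of $A$. Close it under
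negation. The bags are of the three stated kinds by (U3). Ranks are unchanged, so (a) holds over $\Rb$.

For (b), we may assume that the parts $C_1,C_2$ of the circuit on the two sides are both nonempty. Modulo $2$ they have the same nonzero sum,
which is an element $g$ of $J_f$. Each $C_i$ is independent, so $C_i$ together with $g$ is minimally dependent, over both fields. By (U2), $g$ is a
$\pm1$ combination of $C_1$, and also of $C_2$. The difference of these two expressions is a dependence of the whole circuit with coefficients
$\pm1$. So its coefficients are all equal, and the sum of $C_1$ is $\pm g$.
\end{proof}

\subsection{Schemes for one bag}

Choose a basis $F$ of a bag $B$. For a flow bag, take the arcs leaving one fixed vertex. For $r\in\Rb^F$ write $[r]=\sum_{g\in F}r_gg$. Call
$r\in\Zb^F$ \emph{easy} if $B$ is a cut bag and $\|r\|_1\le N$, or if $B$ is of another kind and $\|r\|_1\le5d$. Any sum of at most $d$ vectors of $B$
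equals $[r]$ for an easy $r$.

Suppose that we have a scheme $Q_g$ with target $g$ for every $g\in B$. A \emph{token} is a pair $(g,z)$ with $z\in Q_g$. A \emph{token family} is a list
of at most $N$ tokens whose total load is affordable. Its \emph{sum} is the sum of its vectors $g$.

For $r\ne0$ we define a list $\Kc(r)$ of pieces. In a cut bag, $\Kc(r)=\{r\}$. In the other bags, $\Kc(r)$ consists of the nonzero vectors with at most
five nonzero entries, each equal to the sign of the corresponding entry of $r$.

\begin{lemma}\label{lem:split}
A token family with sum $[r]\ne0$ contains disjoint subfamilies with sums $[\kappa_1],\dots,[\kappa_s]$, where $\kappa_i\in\Kc(r)$ and
$\sum\kappa_i=r$. In a flow bag each subfamily is a simple directed path. In a small bag each has at most five tokens.
\end{lemma}

\begin{proof}
For a cut bag there is nothing to prove. Otherwise, append $|r_g|$ copies of $-\operatorname{sign}(r_g)g$ for each $g\in F$, and partition the resulting
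list into circuits by (U2). Keep the circuits that contain appended vectors. None of them contains a vector twice. In a small bag, a circuit
has at most six vectors, and at most five of them are appended. In a flow bag, the appended arcs all touch the fixed vertex. A simple cycle contains
at most two of them, and they are consecutive.
\end{proof}

\begin{lemma}\label{lem:bag}
Suppose the $Q_g$ have inflation $\gamma$, and $\gamma e^{14\eps(h+1)}\le2$. For every easy $r$ there is a scheme for $[r]$ that covers the total load of every
token family with sum $[r]$. It has inflation $\gamma e^{14\eps(h+1)}$. Its size is at most $m^{O(\log m)}$ times the sum of the number of budgets and the
largest size of a $Q_g$.
\end{lemma}

\begin{proof}
For $r=0$ use the zero scheme. Otherwise there are three cases.

\textbf{Flow bag.} Let $Q^0(u,v)$ be the scheme of the arc $uv$, or the zero scheme if $u=v$. Let $Q^{i+1}(u,v)$ be the mixture, over all vertices $v'$, of
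the sums of $Q^i(u,v')$ and $Q^i(v',v)$. By induction, $Q^i(u,v)$ covers every token family that forms a $u$-$v$ path with at most $2^i$ arcs. Taking
$i=\lceil\log_2m\rceil$ gives a scheme for each $\kappa\in\Kc(r)$ with $[\kappa]\in B$.

Now take the mixture, over all $m^{O(d)}$ ways of writing $r$ as a sum of such vectors $\kappa$, of the sums of their schemes. Lemma~\ref{lem:split} gives
the covering property. At most $h+1$ mixtures are nested, so Lemma~\ref{lem:ops} gives the inflation.

\textbf{Small bag.} For $\kappa\in\Kc(r)$ take the mixture, over all lists of at most five vectors with sum $[\kappa]$, of the sums of their schemes. Finish
as in the first case.

\textbf{Cut bag.} Put $r_g=0$ on the edges outside $F$, where we orient the edges so that $F$ consists of edges. Form a digraph on the pairs $(v,i)$, where $v$
is a vertex of the multigraph and $i\in\Zb$. Merge the pairs with $i>2N$ into the source, and those with $i\le-2N$ into the sink. For each edge $g=uv$ and
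each $i$, add an arc from $(u,i+r_g)$ to $(v,i)$ with scheme $Q_g$, and the reverse arc with scheme $Q_{-g}$. After deleting loops, at most $P$ vertices and
$P$ arcs remain.

For a cut $S$, let $\pi(v)=-2N+|\{i\in(-2N,2N]:(v,i)\notin S\}|$. The number of arcs of $\delta(S)$ labeled $g$, minus the number labeled $-g$, is
$r_g+\pi(v)-\pi(u)$. So the labels of $\delta(S)$ sum to $[r]$, and Proposition~\ref{prop:cut} gives a scheme for $[r]$.

Consider a token family with sum $[r]$, and let $n_g$ be its net number of tokens of type $g$. Then $n-r$ is an integer dependence of $\ell_1$-norm at most $2N$.
So $n_g=r_g+\pi(v)-\pi(u)$ for an integer potential with $|\pi|\le2N$. The cut $\{(v,i):i>\pi(v)\}$ has exactly $|n_g|$ leaving arcs for the edge $g$, all labeled
$\operatorname{sign}(n_g)g$. Assigning distinct tokens to these arcs shows that the family is covered.
\end{proof}

\subsection{Nesting the schemes}

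We divide $T$ into \emph{blocks}. The whole tree is the block of depth $1$. The \emph{center} of a block $U$ is a node $t$ whose removal leaves components with at most
$|U|/2$ nodes each. These components are the \emph{sub-blocks} of $U$, and their depth is one greater. All depths are at most $d$. A block has fewer than $d$
\emph{boundary edges}, since each leads to the center of a different larger block.

From now on there are polynomially many items. Each carries a vector of $\Vc$ and is placed at a node whose bag contains that vector. A \emph{$U$-part} is a set of
items placed in $U$ that can be completed to a circuit by vectors placed outside $U$. We regard it as a $0/1$ load. Call $\beta$ \emph{admissible} for $U$ if it is
a sum of one element of $J_f\cup\{0\}$ for each boundary edge $f$. By Lemma~\ref{lem:tree}(b), the sum of every $U$-part is admissible.

\begin{proposition}\label{prop:parts}
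For every block $U$ and every admissible $\beta$ there is a scheme $Q(U,\beta)$ for $\beta$ that covers all affordable $U$-parts with sum $\beta$. For every easy $r$ there is also
a scheme $Q_U[r]$, given by Lemma~\ref{lem:bag} for the center bag and the schemes $Q_g$ defined below. All these schemes use only items placed in $U$ and have inflation
at most $2$. Their size is at most $m^{O(\log^2m)}$ times the number of budgets.
\end{proposition}

\begin{proof}
We work upward from the deepest blocks. Let $t$ be the center of $U$. For $g\in B_t$, let $Q_g$ be the mixture of
\begin{itemize}
\item the affordable single items with vector $g$ that are placed at $t$, and
\item the schemes $Q(U',g)$, over the sub-blocks $U'$ for which $g$ is admissible.
\end{itemize}
Lemma~\ref{lem:bag} now gives $Q_U[r]$.

Call a sub-block \emph{special} if it has a boundary edge other than the one to $t$. Choose an admissible vector $\beta_{U'}$ for each special $U'$, in such a way that
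$\beta-\sum\beta_{U'}=[r]$ with $r$ easy. Form the sum of $Q_U[r]$ and the schemes $Q(U',\beta_{U'})$. Let $Q(U,\beta)$ be the mixture over all such choices. There are at most
$7^{2d}$ of them.

Consider an affordable $U$-part with sum $\beta$, and a circuit that completes it. Its restriction to a sub-block $U'$ is an affordable $U'$-part. For special $U'$, let $\beta_{U'}$ be
the sum of this restriction. For any other $U'$, the sum lies in $B_t\cup\{0\}$. If it is nonzero, the restriction dominates the load of a token with the same vector. If it is zero, we
discard the restriction. Each item at $t$ is a token as well. This gives a token family with at most $m+1$ tokens.

The whole circuit sums to zero. So the sum of the family is minus the sum of the circuit over the remaining components of $T-t$. Each of these components lies beyond, or
contains, a boundary edge of $U$, so there are fewer than $d$ of them. By Lemma~\ref{lem:tree}(b), each contributes an element of $B_t\cup\{0\}$. Hence the sum of the family is $[r]$ with
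$r$ easy, and the $U$-part is covered.

Each level uses Lemma~\ref{lem:bag} once and two further mixtures. It multiplies the inflation by at most $e^{15\eps(h+1)}$ and the size by $m^{O(\log m)}$. There are at most $d$
levels, and $e^{15\eps(h+1)d}\le2$.
\end{proof}

\section{Totally Unimodular Systems: The Algorithm}\label{sec:alg}

We now solve the budgeted problem. Compute an integer $x^0\in[0,2m]^m$ with $Ax^0=b$, ignoring the costs. If there is none, there is no witness.

\subsection{Settling the blocks}

Place each column $a_i$ at a node whose bag contains it, and write $i\in U$ if this node is in $U$. Let $J(U)$ be the union of the sets $J_f$ over the boundary edges of $U$. For a
real vector $x\in[0,2m]^m$ put
\[ \rho_U(x)=\sum_{i\in U}(x^0_i-x_i)a_i,\qquad \Delta_U(x)=\min\big\{\|r\|_1:\ \rho_U(x)-[r]\in\spn J(U)\big\}, \]
where $[r]$ refers to the basis of the center bag of $U$. Say that $U$ is \emph{settled} if $\Delta_U(x)=0$. We note three facts.
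\begin{enumerate}
\item The block $T$ is settled exactly when $Ax=b$.
\item A witness $x^*$ settles every block. Indeed, $\sum_i(x^0_i-x^*_i)a_i=0$. So by Lemma~\ref{lem:tree}(a), the part of this sum beyond a boundary edge $f$ lies in $\spn J_f$.
\item If all sub-blocks of $U$ are settled, then $\Delta_U(x)$ is finite, because $J(U')\subseteq B_t\cup J(U)$ for each sub-block $U'$ and the center $t$. If $x$ is integral and $\Delta_U(x)$ is finite, then by (U1) the minimum is attained at an integer
$r$ and is at most $2m^3$.
\end{enumerate}

The algorithm starts with $x=0$ and keeps $x$ integral and in $[0,2m]^m$. It has one \emph{phase} for each depth, from the largest down to $1$. A phase settles all blocks of its
depth, which are disjoint. It does so in \emph{rounds}, each of which reduces $\Delta=\sum_U\Delta_U(x)$.

\subsection{One round}

Let $U$ range over the unsettled blocks of the current depth, and let $r^U$ be an integer vector attaining $\Delta_U(x)$. We use the following items.
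\begin{itemize}
\item For $i\in U$, an item $i^+$ with vector $a_i$ and capacity $2m-x_i$, and an item $i^-$ with vector $-a_i$ and capacity $x_i$. Both are placed with $a_i$. Items of capacity zero are
omitted.
\item For each boundary edge $f$ of $U$, one item for each vector of $J_f$, placed at the end of $f$ in $U$. These have no capacity.
\end{itemize}
There are $k$ \emph{cost budgets}, $z\mapsto\sum_ic_{ji}z(i^+)$. There is also a \emph{capacity budget} for each item with a capacity, namely its load divided by its capacity.

The linear program of the round has a number $\mu_{U\kappa}\ge0$ and a load $z_{U\kappa}$ for each $U$ and each $\kappa\in\Kc(r^U)$. Its constraints are
\begin{equation}\label{eq:round}
z_{U\kappa}\in\mu_{U\kappa}\,Q_U[\kappa],\qquad \sum_\kappa\mu_{U\kappa}\,\kappa=r^U,\qquad \sum_{U,\kappa}z_{U\kappa}\ \text{ is affordable}.
\end{equation}

\begin{lemma}\label{lem:feasible}
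If a witness exists, then \eqref{eq:round} is feasible.
\end{lemma}

\begin{proof}
Put the load $(x^*_i-x_i)^+$ on $i^+$ and $(x_i-x^*_i)^+$ on $i^-$. This is affordable. Its sum over $U$ is $\rho_U(x)-\rho_U(x^*)$, which differs from $[r^U]$ by a vector of $\spn J(U)$. By (U1),
that vector is an integer combination of $J(U)$. Adding boundary items, which no budget counts, we obtain an integer load on the items of $U$ with sum exactly $[r^U]$.

List these items with multiplicity. For each basis vector $g$, append $|r^U_g|$ copies of $-\operatorname{sign}(r^U_g)g$, placed at the center $t$. Partition the list into circuits, and keep
the at most $2m^3$ circuits that contain appended vectors. The items in them have sum $[r^U]$.

The restriction of such a circuit to a sub-block $U'$ is an affordable $U'$-part. Nothing is placed outside $U$, so by Lemma~\ref{lem:tree}(b) its sum lies in $B_t\cup\{0\}$. As in
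Proposition~\ref{prop:parts}, these restrictions and the items at $t$ dominate a token family with sum $[r^U]$. It has at most $2m^3(m+1)\le N$ tokens.

Split this family by Lemma~\ref{lem:split}. Each subfamily with sum $[\kappa]$ is covered by a point of $Q_U[\kappa]$. Let $\mu_{U\kappa}$ be the number of these subfamilies, and let $z_{U\kappa}$
be the sum of their covering points.
\end{proof}

Put $K=\lambda^{-1}\ln\big(32e(2m+m^2)\big)$ and $K'=\lambda^{-1}\ln(32ek)$.

\begin{lemma}\label{lem:progress}
From a solution of \eqref{eq:round} we can compute, with a constant expected number of attempts, an integer $x'\in[0,2m]^m$ such that
\[ \sum_U\Delta_U(x')\le\Big(1-\frac1{2K}\Big)\Delta\qquad\text{and}\qquad c_j\cdot x'\le c_j\cdot x+K'\quad\text{for all }j . \]
It agrees with $x$ outside the unsettled blocks.
\end{lemma}

\begin{proof}
Every $\kappa\in\Kc(r^U)$ agrees in sign with $r^U$, so $\mu_{U\kappa}\le\|r^U\|_1\le N$. For each $(U,\kappa)$ make $N$ independent trials. In each trial, with probability $\mu_{U\kappa}/N$, run the
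sampler of $Q_U[\kappa]$ on $z_{U\kappa}/\mu_{U\kappa}$. Let $n_{U\kappa}$ be the number of runs, and let $Z$ be the total load returned by all runs.

The calculation in Lemma~\ref{lem:ops} shows that one trial multiplies $\Ex\exp(\lambda c(Z))$ by at most $\exp(3\lambda c(z_{U\kappa})/N)$. So $\Ex\exp(\lambda c(Z))\le e$ for every budget $c$. For each $U$
and each $g$ with $r^U_g\ne0$, the quantity $\sum_\kappa n_{U\kappa}\kappa_g/r^U_g$ is a sum of independent $[0,1]$-valued variables with total mean $1$. It therefore satisfies the same exponential
bound. There are at most $m^2$ such quantities and at most $2m$ capacity budgets. By Markov's inequality, with probability at least $15/16$:
\begin{enumerate}
\item[(i)] all these quantities, and all capacity budgets of $Z$, are at most $K$, and all cost budgets of $Z$ are at most $K'$.
\end{enumerate}
The variable $D=\sum n_{U\kappa}\|\kappa\|_1$ has mean $\Delta$ and is a sum of independent terms in $[0,\Delta]$. So $\Ex D^2\le2\Delta^2$. By the Paley--Zygmund inequality, with probability at least $1/8$:
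\begin{enumerate}
\item[(ii)] $D\ge\Delta/2$.
\end{enumerate}
Repeat the sampling until both (i) and (ii) hold.

Let $\tilde x_i=x_i+(Z(i^+)-Z(i^-))/K$. By (i), $0\le\tilde x_i\le\min(2m,x_i+Z(i^+))$. The part of $Z$ in $U$ has sum $\sum_\kappa n_{U\kappa}[\kappa]$, and its boundary items lie in $J(U)$. Hence
\[ \Delta_U(\tilde x)\le\Big\|r^U-\frac1K\sum_\kappa n_{U\kappa}\kappa\Big\|_1=\|r^U\|_1-\frac1K\sum_\kappa n_{U\kappa}\|\kappa\|_1 , \]
where the equality uses (i). By (ii), $\sum_U\Delta_U(\tilde x)\le(1-1/(2K))\Delta$.

Finally, for each $U$, minimize $\Delta_U(x')$ subject to $0\le x'_i\le\min(2m,x_i+Z(i^+))$ for $i\in U$. This is a linear program whose columns are vectors of $\Vc$. By (U1) it has an integer
optimum, which is at least as good as $\tilde x$. The cost bound follows from (i).
\end{proof}

Lemmas~\ref{lem:budget}, \ref{lem:feasible} and \ref{lem:progress} give:

\begin{theorem}\label{thm:main}
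Let $A$ be a TU matrix with at most $m$ rows and columns, and let $b$ be integral. Let $w_1,\dots,w_k$ be rational vectors, each bounded above on the nonempty set
$\mathcal X=\{x\text{ integer}:Ax\le b\}$. Given rational tolerances $R_1,\dots,R_k>0$, a randomized algorithm does one of the following.
\begin{itemize}
\item It returns $x\in\mathcal X$ with $\reg_j(x)\le\alpha R_j$ for all $j$, where $\alpha=O(\log^{43}m\cdot\log 2k)$.
\item It reports correctly that no $x\in\mathcal X$ has $\reg_j(x)\le R_j$ for all $j$.
\end{itemize}
Its expected running time is $m^{O(\log^2m)}$ times a polynomial in the input length.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:budget} it suffices to solve the budgeted problem. If some program \eqref{eq:round} is infeasible, there is no witness. Otherwise, each phase starts with $\Delta\le2m^4$, and $\Delta$ is an
integer. So the phase ends after $O(K\log m)$ rounds. After the last phase, $Ax=b$.

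There are at most $d$ phases, and each round adds at most $K'$ to each cost. The final costs are therefore
\[ O(dKK'\log m)=O(\lambda^{-2}\log^3m\cdot\log2k). \]
By Proposition~\ref{prop:parts}, each program has size $m^{O(\log^2m)}k$.
\end{proof}

\begin{corollary}\label{cor:minmax}
The min-max regret problem and the min-max problem over TU systems can be approximated within $(\log m)^{O(1)}\log2k$ in expected quasi-polynomial time. This includes directed $s$-$t$ cut, ideal cut,
assignment and integer minimum cost flow.
\end{corollary}

\begin{proof}
Optimize the sum of the objectives. If the resulting solution has min-max value $R$, then the optimum lies in $[R/k,R]$. If $R>0$, apply Theorem~\ref{thm:main} with all tolerances equal to $R/2^i$, for each
$0\le i\le\log_2k$, and keep the best solution found.

For the min-max problem, note that a nonnegative cost is at least its own regret. It also exceeds its regret by at most the optimal min-max value. Each of the listed problems has a standard TU
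formulation.
\end{proof}

\section{Stable Matching with Many Weight Functions}

\subsection{The reduction}

Section 5.1 of \cite{MV18} builds from the rotation poset, in polynomial time, a DAG whose ideal cuts correspond bijectively to the stable matchings. The DAG does not depend on the weights. Each weight
function on pairs is translated into edge weights, so that a matching and its cut have the same weight up to an additive constant.

The ideal cuts are the integer points of the TU system given by $y_s=0$, $y_t=1$, and $y_u\le y_v$ for each edge $uv$. The weight of a cut is linear in $y$. Theorem~\ref{thm:main} therefore gives:

\begin{theorem}\label{thm:sm}
Consider a stable matching instance with $n\ge2$ boys and $n$ girls, $k$ rational weight functions, and tolerances $R_1,\dots,R_k>0$. Suppose that some stable matching is within $R_j$ of the maximum
$w_j$-weight for every $j$. Then in expected quasi-polynomial time one can find a stable matching that is within $(\log n)^{O(1)}\log 2k\cdot R_j$ of the maximum $w_j$-weight for every $j$.
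\end{theorem}

In this case the costs of Lemma~\ref{lem:budget} have a direct meaning. Up to the factor $R_j$, the cost of an edge is the amount by which the optimal flow of \cite{MV18} exceeds its lower bound there.
The matchings of cost zero form the sublattice of maximum $w_j$-weight.

\subsection{The dependence on the size and on $k$ is necessary}

\begin{lemma}\label{lem:embed}
Min-max regret $s$-$t$ cut, in digraphs with nonnegative costs, reduces to min-max regret stable matching. The reduction preserves $k$ and the approximation factor.
\end{lemma}

\begin{proof}
Form a poset on $V\cup E$ in which each arc is preceded by its two ends. For a down-closed set $S$ define
\[ C_j(S)=\sum_{e=uv}c_j(e)\big(\mathbf 1[u\in S]-\mathbf 1[e\in S]\big)+W\big(\mathbf 1[s\notin S]+\mathbf 1[t\in S]\big), \]
where $W$ exceeds the total cost under each $c_j$. If $S\cap V$ is a cut, then $C_j(S)$ is at least its cost. Equality holds when $S$ contains all arcs with both ends in $S$. If $S\cap V$ is not a cut, then
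$S$ is worse than every cut. So it suffices to encode down-closed sets as stable matchings.

For each element $v$ of the poset, create boys $b_v,b'_v$ and girls $g_v,g'_v$. Their lists begin as follows, with all other partners ranked last.
\begin{align*}
b_v&:\ g_v,\ \ (g'_u \text{ for } u\prec v),\ \ g'_v & b'_v&:\ g'_v,\ \ g_v\\
g'_v&:\ b_v,\ \ (b_u\text{ for } u\succ v),\ \ b'_v & g_v&:\ b'_v,\ \ b_v
\end{align*}
Let $M_S$ use $b_vg'_v$ and $b'_vg_v$ for $v\in S$, and $b_vg_v$ and $b'_vg'_v$ for $v\notin S$. Its blocking pairs are exactly the $b_vg'_u$ with $u\prec v$, $v\in S$ and $u\notin S$.

When $S$ is the whole poset, every girl has her first choice, so $M_S$ is boy-pessimal. Hence stable matchings use only the displayed partners. If $b_v$ were matched to $g'_u$ with $u\prec v$, then $b'_u$ would be
matched to $g_u$. Then $b_u$ would be matched to some $g'_{u'}$ with $u'\prec u$, and this descent cannot continue forever. So the stable matchings are exactly the $M_S$ with $S$ down-closed. Up to a constant,
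$-C_j$ is a weight function on the pairs $b_vg'_v$.
\end{proof}

\begin{theorem}\label{thm:hard}
Let $\delta>0$, and consider polynomial time algorithms for min-max regret stable matching.
\begin{enumerate}
\item Under the Small-Set Expansion Hypothesis, for each fixed $k\ge2$ it is NP-hard to achieve the factor $k-\delta$.
\item For unbounded $k$, the factor $\log^{1-\delta}k$ is impossible unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.
\end{enumerate}
\end{theorem}

\begin{proof}
The second part follows from Lemma~\ref{lem:embed} and \cite[Theorem 2]{KZ09}, which is the same statement for $s$-$t$ cuts.

For the first part we use Theorem 3.5 of Raghavendra, Steurer and Tulsiani \cite{RST12}, together with the fact that Gaussian noise of rate $\eta$ gives balanced sets a boundary of order $\sqrt\eta$. They imply
that for all $k$, $\delta'>0$ and $C$, there is an $\eta>0$ for which the following problem is NP-hard under the hypothesis. We are given symmetric weights $p_{uv}\ge0$ with total $1$. Let $p(Y)=\sum_{u\in Y}\sum_vp_{uv}$ and
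$\partial Y=\sum_{u\in Y,v\notin Y}p_{uv}$. We must distinguish two cases.
\begin{itemize}
\item \textbf{Yes:} the vertices can be partitioned into $Y_1,\dots,Y_k$ with $p(Y_j)=1/k$ and $\sum_j\partial Y_j\le2\eta$.
\item \textbf{No:} every $Y$ with $\delta'\le p(Y)\le1-\delta'$ has $\partial Y\ge C\eta$.
\end{itemize}
Take $C=2k^2/\delta'$. For each vertex $v$, create a path $s=v_0,v_1,\dots,v_k=t$. Its $j$th arc costs $k\,p(\{v\})$ in objective $j$ and nothing in the others. For $0<i<k$ and distinct $u,v$, add an arc $u_iv_i$ that costs
$\delta'p_{uv}/(2\eta k)$ in every objective. Cutting all paths at the same position $i\ne j$ costs nothing in objective $j$. So regret equals cost.

In the Yes case, cut the path of each $v\in Y_j$ at its $j$th arc. Every cost is then at most $1+\delta'$.

In the No case, consider any cut $S$ and put $Y^i=\{v:v_i\in S\}$. If some $p(Y^i)$ lies in $[\delta',1-\delta']$, then every cost is at least $k$. Otherwise $p(Y^{j-1})>1-\delta'$ and $p(Y^j)<\delta'$ for some $j$, and cost $j$ is
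at least $k(1-2\delta')$. Choose $\delta'$ small enough and apply Lemma~\ref{lem:embed}.
\end{proof}

Thus, under the hypothesis and $\mathrm P\ne\mathrm{NP}$, one maximum weight computation on the summed weights gives the best polynomial time factor when $k$ is fixed. Theorem~\ref{thm:sm} improves on that factor, in
quasi-polynomial time, as soon as $k$ exceeds a fixed power of $\log n$.

\end{document}
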